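# Minimum-Intervention Output-Feedback Safe Control of Linear Gaussian Systems via Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a nominal controller must be modified to meet a joint chance constraint when only noisy measurements are available. We consider discrete-time linear Gaussian systems with unconstrained inputs, a Lipschitz nominal controller, and any closed, possibly nonconvex, set of safe trajectories. We bound this problem from both sides by a sequential test for the drift of a scalar Brownian motion. The intervention energy is the duration of the test, the nominal safety probability is its level, and the achieved safety probability is its power.

Every test of bounded duration yields a safety filter once the safe set is tightened by an explicit margin. Conversely, if the process noise excites every input direction, every filter yields a test. For sampled stabilizable systems with actuator noise, the margin and the relative gap between the two energy bounds vanish with the sampling period and the steady-state Kalman covariance. For hard energy budgets, we give an explicit filter that uses only simulations of the nominal loop, in a number polylogarithmic in the inverse failure probability.

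## I. Introduction

A safety filter should keep a system safe while changing its nominal input as little as possible. Control barrier functions (CBFs) are the standard tool for this task [2]. They have been extended to stochastic systems in continuous time [3] and discrete time [4].

Under output feedback, the filter must work with a state estimate. Zhao, Cai and Yin [1] pose the problem of minimizing the total squared intervention subject to a joint chance constraint for a linear Gaussian system. They impose a Jensen-based barrier condition on the Kalman estimate and allow nonconcave barriers. Lin and Egerstedt [5] also bound the exit probability under state estimation. These conditions are sufficient for safety, but they do not determine how much intervention is necessary.

Exact dynamic programming is possible in principle [6]–[8]. Under partial observation, however, it uses an infinite-dimensional information state [6], [7].

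In this paper, we show that the trade-off between intervention and safety is governed by a one-dimensional statistical problem. The safe set enters only through the probability that the nominal loop is safe with a given margin. The simplest consequence concerns hard budgets. Up to the margin and the constants specified below, a normalized energy budget $r^2$ changes the safety probability from $p$ to

$$\Phi\big(\Phi^{-1}(p)+r\big),$$

and no filter does better. Here $\Phi$ is the standard normal distribution function.

Several special cases are known.

- For *expected* energy in fully observed continuous-time systems with actuator noise, the optimal cost is a relative entropy [9], [10]. This underlies path-integral methods for chance constraints [11], and Talagrand's transport inequality [12] is a discrete counterpart.
- For a hard budget, the impossibility half of the displayed formula is an adaptive Neyman–Pearson lemma [13], [14]. Andric [15] shows that the formula is attained for terminal half-spaces.
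- Online algorithms that move a random vector into a given set appear in [16], [17]. They determine the required distance up to constant factors.

Our main contribution is attainability for arbitrary closed sets and arbitrary nondecreasing costs of the energy, under output feedback. In detail:

- First, for linear Gaussian systems with a Lipschitz nominal controller, we convert sequential tests of bounded duration into safety filters, with an explicit margin. We prove a converse when the process noise excites every input direction (Theorem 1).
- Second, for hard budgets, we construct a barrier function whose expectation condition has no Jensen gap. The resulting filter nearly attains the displayed formula. Its simulation count is polynomial in the horizon, the output dimension, the inverse accuracy and the logarithm of the inverse failure probability. The accuracy must be finer than the nominal safety probability (Theorem 2).
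- Finally, we bound the gap between the two directions for sampled stabilizable systems with actuator noise, including underactuated ones. We also show that the constant in the margin cannot be reduced.

Section II states the problem and recalls sequential tests. Section III proves the main results, Section IV examines their tightness, and Section V concludes.

## II. Preliminaries

### A. System Model

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$

for $k=0,\dots,T-1$, with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^{n_y}$ and unconstrained inputs $u_k$. We write $\|\cdot\|$ for the Euclidean norm of a vector or stacked sequence, and for the spectral norm of a matrix. The standard Gaussian measure in any dimension is $\nu$. We set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, and $R_k\succ0$.

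**Assumption 2.** The nominal input is $\hat u_k=\pi_k(y_{0:k})$. The map $\pi$ from measurement sequences to input sequences satisfies $\|\pi(y)-\pi(y')\|\le L\|y-y'\|$.

A prescribed nominal input sequence has $L=0$.

A *filter* chooses $u_k$ as a Borel function of $y_{0:k}$ and of a random seed independent of the system noise. Its *intervention energy* is

$$J=\sum_{k=0}^{T-1}\|u_k-\pi_k(y_{0:k})\|^2 .$$

Safety is specified by a closed set $\mathcal S$ of trajectories $x=x_{0:T}$, and $P_s=\mathbb P[x\in\mathcal S]$. The setting of [1] is $\mathcal S=\{x:\min_k h(x_k)\ge0\}$ with $h$ continuous.

**Definition 1 (Nominal Safety Profile).** For $\gamma\ge0$, let

$$\mathcal S_\gamma=\{x:\ x'\in\mathcal S\text{ whenever }\max_k\|x'_k-x_k\|\le\gamma\}.$$

We denote by $p(\gamma)$ the probability of $\mathcal S_\gamma$ under the unfiltered nominal controller.

The set $\mathcal S_\gamma$ is closed, since it is an intersection of translates of $\mathcal S$.

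**Problem 1 (Minimum-Intervention Safe Control).** Given $\epsilon\in(0,1)$ and a nondecreasing $\varphi:[0,\infty)\to[0,\infty]$, find

$$\mathrm{OPT}=\inf\{\mathbb E\,\varphi(J):\ P_s\ge1-\epsilon\},$$

where the infimum is over all filters.

This is Problem 1 of [1], with $\varphi$ specifying how the random energy is evaluated. It covers expected energy, higher moments and hard budgets. For hard budgets, we also write

$$P^*(\mathcal E)=\sup\{P_s:\ J\le\mathcal E\text{ almost surely}\}.$$

### B. Sequential Tests

**Definition 2 (Sequential Test).** A *test* consists of a scalar Brownian motion $W$ in a filtration $(\mathcal G_t)$, a finite stopping time $\tau$, and a $\mathcal G_\tau$-measurable decision $D\in\{0,1\}$. Its *outcome law* is the law of $(\tau,D)$. Its *power* is $\mathbb P[D=1]$, and its *level* is

$$\alpha=\mathbb E\big[D\,e^{-W_\tau-\tau/2}\big].$$

This is the Brownian form of Wald's problem [18]. A statistician observes $W_t+t$ until time $\tau$ and declares that a drift is present if $D=1$. The level is the probability of making that declaration when there is no drift.

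**Lemma 1 (Neyman–Pearson).** Let $r>0$. Among tests with $\tau\le r^2$ and level at most $\alpha$, the largest power is $\Phi(\Phi^{-1}(\alpha)+r)$.

*Proof.* By optional stopping, the level equals $\mathbb E[De^{-W_{r^2}-r^2/2}]$. The Neyman–Pearson lemma shows that $\tau=r^2$ and $D=\mathbf 1\{W_{r^2}\ge c\}$ are optimal for a suitable $c$. This test has power $\Phi(-c/r)$ and level $\Phi(-c/r-r)$. ∎

**Lemma 2 (Gaussian Isoperimetry [19], [20]).** For every closed set $\mathcal B$ in a Euclidean space and every $\rho\ge0$,

$$\nu\{z:\operatorname{dist}(z,\mathcal B)\le\rho\}\ge\Phi\big(\Phi^{-1}(\nu(\mathcal B))+\rho\big).$$

We also use three standard results from [21]. All filtrations are augmented in the usual way.

- *Itô representation.* A square-integrable functional of a Brownian motion equals its mean plus a stochastic integral with square-integrable integrand.
- *Dambis–Dubins–Schwarz (DDS).* A continuous local martingale $M$ with $\langle M\rangle_\infty=\infty$ satisfies $M_t=M_0+\beta_{\langle M\rangle_t}$, where $\beta$ is a Brownian motion in the time-changed filtration. In that filtration, $\langle M\rangle_t$ is a stopping time whose $\sigma$-field contains the original $\sigma$-field at time $t$.
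- *Girsanov.* Let $Z$ be a Brownian motion, and let $b$ be progressively measurable with $\int\|b\|^2dt$ bounded. Then $Z-\int b\,dt$ is a Brownian motion under the density $\exp(\int b\cdot dZ-\frac12\int\|b\|^2dt)$.

## III. Main Results

We first show that a filter can imitate the nominal loop driven by a modified noise sequence. We then use a sequential test to choose the modification. Finally, we give an explicit construction for hard budgets.

### A. Kalman Filtering and Reference Trajectories

Let $\hat x_k$ be the one-step Kalman predictor [22], with error $e_k=x_k-\hat x_k$ and error covariance $P_k$. Put

$$S_k=C_kP_kC_k^\top+R_k,\qquad G_k=A_kP_kC_k^\top S_k^{-1/2}.$$

The Riccati recursion reads

$$G_kG_k^\top=Q_k+A_kP_kA_k^\top-P_{k+1}. \tag{2}$$

The errors and the normalized innovations $\xi_k=S_k^{-1/2}(y_k-C_k\hat x_k)$ do not depend on the inputs. The innovations are independent standard Gaussian vectors, and $e_k$ is independent of $\xi_{0:k-1}$.

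Regress $e_{0:T}$ on $\xi_{0:T-1}$ and represent the residual by one more independent standard Gaussian vector $\xi_T$. This vector is never observed. With $\xi=\xi_{0:T}$, we obtain $e_k=E_k\xi$, where $E_kE_k^\top=P_k$ and the columns of $E_k$ corresponding to $\xi_{0:k-1}$ vanish. System (1) becomes

$$
\begin{aligned}
\hat x_{k+1}&=A_k\hat x_k+B_ku_k+G_k\xi_k,\\
y_k&=C_k\hat x_k+S_k^{1/2}\xi_k,\qquad x_k=\hat x_k+E_k\xi .
\end{aligned}\tag{3}
$$

For a vector $\zeta$ of the same size as $\xi$, define the *reference trajectory* $(\hat x',y',u',x')$ by running (3) with $\zeta$ in place of $\xi$ and with $u'_k=\pi_k(y'_{0:k})$. The map $\zeta\mapsto x'(\zeta)$ is continuous. If $\zeta$ is standard Gaussian, $x'(\zeta)$ has the nominal law. Hence the closed set

$$\mathcal A_\gamma=\{\zeta:\ x'(\zeta)\in\mathcal S_\gamma\}$$

has measure $\nu(\mathcal A_\gamma)=p(\gamma)$.

Fix any gain matrices $F_k,H_k$. With $d=\zeta-\xi$ and $z_k=\hat x_k-\hat x'_k$, apply

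$$u_k=u'_k+F_kz_k+H_kd_k. \tag{4}$$

This is a filter whenever $\zeta_k$ is computed from $\xi_{0:k}$ and a seed. The last block $\zeta_T$ is needed only in the analysis. Subtracting the two predictors gives

$$z_{k+1}=(A_k+B_kF_k)z_k+(B_kH_k-G_k)d_k,\qquad z_0=0. \tag{5}$$

Write the solution of (5) as $z_k=\Theta_kd$, and define

$$
\begin{aligned}
\sigma&=\max_{0\le k\le T}\|\Theta_k\Theta_k^\top+P_k\|^{1/2},\\
\kappa_+&=\max_{\|d\|\le1}\Big(\big\|(F_kz_k+H_kd_k)_{k<T}\big\|+L\big\|(C_kz_k-S_k^{1/2}d_k)_{k<T}\big\|\Big).
\end{aligned}\tag{6}
$$

Thus $\sigma$ is the largest directional standard deviation of the state under a linear output-feedback law, and $\kappa_+$ is an energy gain. Neither depends on $\mathcal S$.

**Proposition 1.** Under (4), we have $J\le\kappa_+^2\|d\|^2$. Moreover, if $\|d\|\le r$ and $\zeta\in\mathcal A_{\sigma r}$, then $x\in\mathcal S$.

*Proof.* We have $y_k-y'_k=C_kz_k-S_k^{1/2}d_k$ and

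$$u_k-\pi_k(y_{0:k})=F_kz_k+H_kd_k+\pi_k(y'_{0:k})-\pi_k(y_{0:k}).$$

Assumption 2 gives the energy bound.

Next, $x_k-x'_k=(\Theta_k-E_k)d$. The matrix $\Theta_k$ acts only on $d_{0:k-1}$, where $E_k$ vanishes. Therefore

$$(\Theta_k-E_k)(\Theta_k-E_k)^\top=\Theta_k\Theta_k^\top+P_k,$$

and $\|x_k-x'_k\|\le\sigma r$ for every $k$. Since $x'\in\mathcal S_{\sigma r}$, we get $x\in\mathcal S$. ∎

### B. Output-Feedback Safety Filters and Sequential Tests

It remains to move $\xi$ into a prescribed set without knowing its future coordinates.

The conditional probability of any Brownian event is a continuous martingale ending in $\{0,1\}$. Up to a time change, its law depends only on its initial value. The next lemma uses this fact to transfer a test to an arbitrary event. The time change is in the spirit of Bass's embedding [23]. A related comparison of martingales appears in Eldan's work on noise stability [24].

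**Lemma 3.** Let $Z$ be a Brownian motion of any dimension on $[0,\infty)$ under $\mathbb P_0$. Let $\mathcal A$ be an event of probability $p$ determined by $Z$ on $[0,N]$. Fix $\eta>0$ and a test with duration at most $r^2$ and level $\alpha\le p$.

There exist a progressively measurable process $b$ and random variables $\tau,D$ with $\int_0^\infty\|b_t\|^2dt=\tau$ such that, under

$$d\mathbb P_1=\exp\Big(\int_0^\infty b\cdot dZ-\frac\tau2\Big)\,d\mathbb P_0,$$

the pair $(\tau,D)$ has the outcome law of the test and $\mathbb P_1[D=1,\ \mathcal A^c]\le\eta$.

*Proof.* **Step 1: a canonical form of the test.** On the space of the given test, change measure by $e^{-W_\tau-\tau/2}$. Under this null measure, $X_t=W_t+t\wedge\tau$ is a Brownian motion and $D$ has mean $\alpha$. The density $e^{X_\tau-\tau/2}$ recovers the original measure. The outcome law is therefore determined by the null law of $(X,\tau,D)$.

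Increments of $X$ after time $t$ are independent of $\mathcal G_t$. Hence the conditional probability of $\{\tau\le t\}$ given $X$ depends only on $X_{[0,t]}$. Inverse-transform sampling with an independent uniform variable thus reproduces the law of $(X,\tau)$, with $\tau$ a stopping time for $X$ and that variable. A second uniform variable reproduces $D$ given $(X,\tau)$.

Generate both uniform variables from an extra initial piece of Brownian path. We may then assume that, under the null measure, the test is a functional of one Brownian motion $Y$ on $[0,\bar s]$, where $\bar s=1+r^2$. Here $X_t=Y_{1+t}-Y_1$, and $1+\tau$ is a stopping time of $Y$.

**Step 2: approximation of the decision.** By Itô representation,

$$\Gamma_s:=\mathbb E[D\mid Y_{[0,s]}]=\alpha+\int_0^s\lambda^\circ\,dY .$$

Fix $\delta>0$. Choose a deterministic partition $0=s_0<\dots<s_m=\bar s$ and a process $\lambda$ with

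$$\mathbb E\int_0^{\bar s}(\lambda-\lambda^\circ)^2ds\le\delta^2,$$

such that $\lambda$ equals a bounded Borel function $\lambda_j$ of $Y_{[0,s_j]}$ on each $[s_j,s_{j+1})$. Such simple processes are dense. After an arbitrarily small perturbation, we may also take $|\lambda_j|$ bounded away from zero.

Put $\Gamma'_s=\alpha+\int_0^s\lambda\,dY$. Doob's inequality gives

$$\mathbb E\sup_{s\le\bar s}|\Gamma_s-\Gamma'_s|\le2\delta. \tag{7}$$

**Step 3: realization on the space of $Z$.** Write

$$M_t=\mathbb P_0[\mathcal A\mid Z_{[0,t]}]=p+\int_0^tg\cdot dZ,\qquad t\le N.$$

For $t>N$, continue the integral with $g_t$ equal to a fixed unit vector. By DDS, $M_t=p+\beta_{\langle M\rangle_t}$ for a Brownian motion $\beta$.

On $[0,N]$, the martingale $M$ stays in $[0,1]$, is absorbed at the endpoints, and ends at $\mathbf 1_{\mathcal A}$. Thus, almost surely,

$$\mathcal A=\{p+\beta\text{ reaches }1\text{ before }0\}. \tag{8}$$

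Construct $Y$ from $\beta$ one interval at a time. Start with $Y_0=c(0)=0$. For $s\in[s_j,s_{j+1}]$, set

$$c(s)=c(s_j)+\lambda_j^2(s-s_j),\qquad Y_s=Y_{s_j}+\frac{\beta_{c(s)}-\beta_{c(s_j)}}{\lambda_j}.$$

Each $c(s_j)$ is a stopping time of $\beta$, and $\lambda_j$ is known at that time. The strong Markov property and Brownian scaling show that $Y$ is a Brownian motion. Define $\tau,D,\Gamma,\Gamma'$ from this $Y$. By construction,

$$\Gamma'_s=\alpha+\beta_{c(s)}\le p+\beta_{c(s)}. \tag{9}$$

**Step 4: the decision nearly implies $\mathcal A$.** Let $s^*$ be the first time at which $\Gamma'\le0$, with $s^*=\infty$ if there is none. By (8) and (9), on $\mathcal A^c$ one of the following occurs:

- $s^*\le\bar s$;
- $p+\beta$ stays in $(0,1)$ through time $c(\bar s)$ and afterwards reaches $0$ before $1$.

Optional stopping bounds the contribution of the first case:

$$\mathbb P_0[D=1,\ s^*\le\bar s]=\mathbb E_0[\Gamma_{s^*}\mathbf 1\{s^*\le\bar s\}]\le\mathbb E_0\sup_s|\Gamma_s-\Gamma'_s|.$$

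For the second case, condition on $\beta$ up to time $c(\bar s)$, which determines $D$. The conditional probability of exiting at $0$ is $1-p-\beta_{c(\bar s)}\le1-\Gamma'_{\bar s}$. On $\{D=1\}$, the right side equals $\Gamma_{\bar s}-\Gamma'_{\bar s}$. Adding the two contributions and using (7), we obtain

$$\mathbb P_0[D=1,\ \mathcal A^c]\le4\delta. \tag{10}$$

**Step 5: the drift.** Set $b_t=g_t/\lambda_j$ when $\langle M\rangle_t=c(s)$ for some $s\in[s_j,s_{j+1})\cap[1,1+\tau)$. Set $b_t=0$ otherwise. This process is progressively measurable, because the path of $\beta$ up to $\langle M\rangle_t$ is known at time $t$. Summing over the intervals gives

$$\int_0^\infty\|b\|^2dt=\tau,\qquad\int_0^\infty b\cdot dZ=Y_{1+\tau}-Y_1=X_\tau.$$

Hence $d\mathbb P_1/d\mathbb P_0=e^{X_\tau-\tau/2}$, and $(\tau,D)$ has the required law by Step 1. This density has second moment at most $e^{r^2}$. By Cauchy–Schwarz and (10),

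$$\mathbb P_1[D=1,\ \mathcal A^c]\le2e^{r^2/2}\sqrt\delta,$$

which is at most $\eta$ for small $\delta$. ∎

We now return to discrete time. Superscripts denote scalar coordinates.

**Proposition 2.** Let $\xi$ be standard Gaussian in $\mathbb R^N$, let $\mathcal A\subset\mathbb R^N$ be Borel, and let $\eta>0$. Fix a test of bounded duration and level at most $\nu(\mathcal A)$. On an extension of the probability space there exist $\zeta$ and $(\tau,D)$ such that:

1. $\zeta^j$ is a Borel function of $\xi^{1:j}$ and of a seed independent of $\xi$;
2. $(\tau,D)$ has the outcome law of the test;
3. $\|\zeta-\xi\|^2\le\tau$ almost surely, and $\mathbb P[D=1,\ \zeta\notin\mathcal A]\le\eta$.

*Proof.* Apply Lemma 3 to a scalar $Z$, with $\zeta^j=Z_j-Z_{j-1}$ and the event $\{\zeta\in\mathcal A\}$. Work under $\mathbb P_1$, and put

$$\xi^j=\zeta^j-\int_{j-1}^jb_t\,dt.$$

By Girsanov's theorem, $\xi$ is standard Gaussian, and $\xi^{j+1:N}$ is independent of $(\xi^{1:j},\zeta^{1:j})$. Cauchy–Schwarz gives $\|\zeta-\xi\|^2\le\tau$.

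The independence implies that the conditional law of $\zeta^j$ given $(\xi,\zeta^{1:j-1})$ depends only on $(\xi^{1:j},\zeta^{1:j-1})$. Starting from the given Gaussian vector, sample the $\zeta^j$ successively from these conditional laws. Then sample $(\tau,D)$ given $(\xi,\zeta)$. This reproduces the joint law and gives property 1. ∎

We can now state the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\mathcal S$ is closed.

**(i) Tests yield filters.** Fix gains $F_k,H_k$, with $\sigma,\kappa_+$ given by (6). Let $r,\eta>0$, and consider any test with $\tau\le r^2$ and level at most $p(\sigma r)$. There is a filter whose closed loop can be coupled with the outcome of the test so that

$$J\le\kappa_+^2\tau\ \text{ almost surely},\qquad\mathbb P[D=1,\ x\notin\mathcal S]\le\eta.$$

**(ii) Filters yield tests.** Suppose also that $Q_k\succeq\kappa_-^2B_kB_k^\top$ for all $k$ and some $\kappa_->0$. For every filter there is a test of level $p(0)$, coupled with its closed loop, such that

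$$J\ge\kappa_-^2\tau,\qquad D=\mathbf 1\{x\in\mathcal S\}\quad\text{almost surely}.$$

*Proof.* (i) List the coordinates of $\xi_0,\dots,\xi_T$ in order, and apply Proposition 2 to $\mathcal A_{\sigma r}$. By property 1, (4) is a filter. Since $\|d\|^2\le\tau\le r^2$, both conclusions follow from Proposition 1.

(ii) Write $w_k=Q_k^{1/2}\omega_k$ with $\omega_k$ standard Gaussian. The hypothesis gives $\kappa_-B_k=Q_k^{1/2}O_k$ for a matrix with $\|O_k\|\le1$. Put $\theta_k=O_k(u_k-\hat u_k)/\kappa_-$. Then

$$x_{k+1}=A_kx_k+B_k\pi_k(y_{0:k})+Q_k^{1/2}(\omega_k+\theta_k).$$

The vector $\theta_k$ is determined by $x_0$, the measurement noises, the seed and $\omega_{0:k-1}$. Conditioning one step at a time shows that

$$\Lambda=\exp\Big(-\sum_k\theta_k\cdot\omega_k-\frac12\sum_k\|\theta_k\|^2\Big)$$

is a probability density. Under this density, the vectors $\omega_k+\theta_k$ are independent standard Gaussians. They are independent of $x_0$ and the measurement noises, whose laws are unchanged. The state therefore has the nominal law, and

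$$p(0)=\mathbb E[\Lambda\,\mathbf 1\{x\in\mathcal S\}]. \tag{11}$$

Represent the $\omega_k$ as unit-time increments of a Brownian motion. Integrate $\theta_k$ against it on $[k,k+1)$, and integrate a fixed unit vector after time $T$. By DDS, there is a Brownian motion $W$ for which $\tau=\sum_k\|\theta_k\|^2$ is a stopping time and $W_\tau=\sum_k\theta_k\cdot\omega_k$. The decision $D=\mathbf 1\{x\in\mathcal S\}$ is measurable at time $\tau$. This test has level $p(0)$ by (11), and $\kappa_-^2\tau\le J$. ∎

**Corollary 1.** Under the hypotheses of both parts of Theorem 1,

$$\inf_{\mathcal T_-}\mathbb E\,\varphi(\kappa_-^2\tau)\ \le\ \mathrm{OPT}\ \le\ \inf_{\mathcal T_+}\mathbb E\,\varphi(\kappa_+^2\tau). \tag{12}$$

Here $\mathcal T_-$ consists of the tests with power at least $1-\epsilon$ and level at most $p(0)$. The class $\mathcal T_+$ consists of the tests with power greater than $1-\epsilon$ that, for some $r>0$, have $\tau\le r^2$ and level at most $p(\sigma r)$. For every $r>0$,

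$$P^*(\kappa_+^2r^2)\ge\Phi\big(\Phi^{-1}(p(\sigma r))+r\big), \tag{13}$$

$$P^*(\kappa_-^2r^2)\le\Phi\big(\Phi^{-1}(p(0))+r\big). \tag{14}$$

The upper bound in (12) and inequality (13) do not require the hypothesis on $Q_k$.

*Proof.* For (12), use Theorem 1 and the monotonicity of $\varphi$, taking $\eta$ smaller than the excess power. For (13) and (14), combine Theorem 1 with Lemma 1 and let $\eta\to0$. ∎

**Remark 1.** Both sides of (12) are constrained stopping problems for a scalar Brownian motion, whatever the dimension, horizon or shape of $\mathcal S$. Hard budgets correspond to tests of fixed duration. Expected energy corresponds to Wald's sequential probability ratio test and the classical relative-entropy cost. Intermediate objectives, such as expected energy under a hard cap, are covered by the same theorem.

**Remark 2.** If $B_kH_k=G_k$, the real and reference estimates coincide. One can then use a margin of the kind in [1], which does not grow with $r$. Let $\hat p(\gamma)$ be the nominal probability that $\hat x_{0:T}\in\mathcal S_\gamma$. Applying Proposition 2 to that event gives, for all $r,\gamma>0$,

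$$P^*(\kappa_+^2r^2)\ge\Phi\big(\Phi^{-1}(\hat p(\gamma))+r\big)-\mathbb P\big[\max_k\|e_k\|>\gamma\big].$$

### C. A Barrier Function Computed by Simulation

The filter in Theorem 1 is not given by a finite algorithm. We now construct one for hard budgets. It processes the $N=Tn_y$ observed coordinates of $\xi$ one at a time and maintains the barrier

$$\mathfrak h=\Phi^{-1}(m)+\rho.$$

Here $m$ is a conservative estimate of the conditional probability that the reference is safe, and $\rho^2$ is the unused budget.

Estimating conditional probabilities by random completions follows [16]. The next lemma uses the standard passage between sets and functions in Gaussian isoperimetry; see [25].

**Lemma 4.** Let $I_1,\dots,I_K$ be compact intervals with disjoint interiors. Let $m_i\in[0,1)$, $\rho\ge0$ and $\xi\sim\mathcal N(0,1)$, and put $\delta_i=\operatorname{dist}(\xi,I_i)$. Then

$$\mathbb E\max_{i:\,m_i>0,\ \delta_i\le\rho}\Phi\Big(\Phi^{-1}(m_i)+\sqrt{\rho^2-\delta_i^2}\Big)\ge\Phi\Big(\Phi^{-1}\Big(\sum_i\nu(I_i)m_i\Big)+\rho\Big),$$

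where an empty maximum is zero.

*Proof.* The planar set $\bigcup_{i:m_i>0}I_i\times(-\infty,\Phi^{-1}(m_i)]$ has Gaussian measure $\sum_i\nu(I_i)m_i$. Integrating over vertical sections shows that the left side is the measure of its closed $\rho$-neighborhood. Apply Lemma 2. ∎

Fix $r>0$ and $\eta,\epsilon_0\in(0,1)$ with $\eta<r$. Set

$$\chi=\frac{\eta}{4N+1},\qquad\ell=\frac{\chi^2}{\ln(2N/\epsilon_0)},$$

$$K=2\Big\lceil\frac{\Phi^{-1}(1-\chi/2)}{\ell}\Big\rceil,\qquad n_s=\Big\lceil\frac{\ln(4NK/\epsilon_0)}{2\chi^2}\Big\rceil.$$

Divide $[-K\ell/2,K\ell/2]$ into closed cells $I_1,\dots,I_K$ of length $\ell$.

**Algorithm 1.** Start with $\rho_0=r-\eta$. For $j=1,\dots,N$:

1. For each $i$, independently draw $c_i$ from $\nu$ conditioned on $I_i$. Complete $(\zeta^{1:j-1},c_i)$ with fresh standard Gaussian coordinates $n_s$ times. Let $\hat V_{j,i}$ be the fraction of completions that lie in $\mathcal A_{\sigma r}$.
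2. Set $m_{j,i}=\max\{0,\ \hat V_{j,i}-(4(N-j)+1)\chi\}$.
3. Read $\xi^j$ and put $\delta_i=\operatorname{dist}(\xi^j,I_i)$. Among cells with $m_{j,i}>0$ and $\delta_i\le\rho_{j-1}$, choose the first that maximizes
$$\Phi^{-1}(m_{j,i})+\sqrt{\rho_{j-1}^2-\delta_i^2}.$$
Set $\zeta^j=c_i$, $m_j=m_{j,i}$ and $\rho_j=(\rho_{j-1}^2-\delta_i^2)^{1/2}$.
4. If no cell qualifies, stop modifying the innovations: use $\zeta=\xi$ on this and all later coordinates.

Apply (4) whenever a block $\zeta_k$ is complete. Each membership query in step 1 is one simulation of the nominal loop.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\mathcal S$ is closed, and $0<\eta<\min\{r,p(\sigma r)\}$. Algorithm 1 satisfies $J\le\kappa_+^2r^2$ on every run, and

$$P_s\ge\Phi\big(\Phi^{-1}(p(\sigma r)-\eta)+r-\eta\big)-\epsilon_0. \tag{15}$$

It uses at most $NKn_s=O\big(N^5\eta^{-4}\log^3(2N/(\eta\epsilon_0))\big)$ nominal simulations.

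*Proof.* **Energy.** At each modified coordinate, $|d^j|$ is at most $\ell$ plus the distance to the chosen cell. Also $\ell\sqrt N\le\eta$. Hence the observed part of $d$ has norm at most $\rho_0+\ell\sqrt N\le r$. Proposition 1 with $d_T=0$ gives the energy bound.

If the algorithm does not stop early, the same calculation gives

$$\|d\|\le r\quad\text{for every choice of }d_T\text{ with }\|d_T\|\le\rho_N. \tag{16}$$

**Sampling errors.** Let $V_j(\zeta^{1:j})$ be the probability that a standard Gaussian completion lies in $\mathcal A_{\sigma r}$. In particular, $V_0=p(\sigma r)$. Call step $j$ *accurate* if

$$|\hat V_{j,i}-V_j(\zeta^{1:j-1},c_i)|\le\chi\quad\text{for all }i,$$

$$\sum_i\nu(I_i)V_j(\zeta^{1:j-1},c_i)\ge V_{j-1}(\zeta^{1:j-1})-2\chi.$$

Given the past, Hoeffding's inequality shows that the first condition fails with probability at most $2Ke^{-2n_s\chi^2}\le\epsilon_0/(2N)$.

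The sum in the second condition has mean at least $V_{j-1}-\chi$, because the cells miss Gaussian mass at most $\chi$. Its terms are independent, and their squared ranges add up to at most $\sum_i\nu(I_i)^2\le\ell$. The second condition therefore fails with probability at most $e^{-2\chi^2/\ell}\le\epsilon_0/(2N)$.

Thus all executed steps are accurate with probability at least $1-\epsilon_0$.

**Barrier condition.** For the analysis, put $m_0=p(\sigma r)-\eta$. Suppose steps $1,\dots,j$ are executed and accurate. Then

$$\sum_i\nu(I_i)m_{j,i}\ge V_{j-1}(\zeta^{1:j-1})-(4(N-j)+4)\chi\ge m_{j-1}. \tag{17}$$

For $j>1$, the last inequality uses $m_{j-1}>0$ and the accuracy of the estimate selected at step $j-1$. For $j=1$, it follows from the definition of $m_0$.

Define $\Psi_j=1$ if an inaccurate step has occurred by step $j$. Otherwise, set $\Psi_j=0$ if the algorithm has stopped, and

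$$\Psi_j=\Phi\big(\Phi^{-1}(m_j)+\rho_j\big)$$

if it has not. The coordinate $\xi^j$ is independent of the past and of the simulations at step $j$. Lemma 4 and (17) show that $\Psi_j$ is a submartingale. Hence $\mathbb E\Psi_N\ge\Psi_0$.

**The unobserved block.** Suppose all steps are accurate and the algorithm does not stop early. The section of $\mathcal A_{\sigma r}$ over $\zeta^{1:N}$ is closed and has measure $V_N\ge m_N>0$. The vector $\xi_T$ is independent of everything the algorithm has used.

By Lemma 2, with conditional probability at least $\Psi_N$, this section contains a point $\zeta_T$ within distance $\rho_N$ of $\xi_T$. In that case, (16) and Proposition 1 give $x\in\mathcal S$. Therefore

$$P_s\ge\mathbb E\Psi_N-\epsilon_0\ge\Psi_0-\epsilon_0,$$

which is (15). The simulation count follows from the choice of parameters. ∎

**Remark 3.** On accurate steps, $\Phi(\mathfrak h)$ satisfies an expectation-based barrier condition of the type used in [1], [4], with no decay factor and no Jensen correction. The maximization in step 3 is a finite scalar search, so nonconvexity of $\mathcal S$ causes no local optima. The polynomial in Theorem 2 is large, however, and we make no claim of real-time performance.

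**Remark 4.** Only a coarse estimate of nominal safety is needed to use (15). Take $r=6.1$, and suppose at least 60 of 100 independent nominal simulations lie in $\mathcal S_{6.1\sigma}$. This certifies $p(6.1\sigma)\ge1/2$ at 97% confidence. With $\eta=0.01$ and $\epsilon_0=10^{-10}$, inequality (15) then gives a failure probability below $10^{-9}$.

## IV. Tightness of the Bounds

The two parts of Theorem 1 differ through the ratio $\kappa_+/\kappa_-$ and the margin $\sigma r$. We examine both analytically.

### A. Sampled Systems with Actuator Noise

The Jensen correction in [1] is proportional to the trace of $G_kG_k^\top$. By (2), this matrix is close to $Q_k$ when the estimator is accurate. We use this to match the two energy constants, much as in loop transfer recovery [26].

**Proposition 3.** Let $(A_c,B_c)$ be a stabilizable continuous-time pair, let $q>0$, and set

$$A=I+\Delta A_c,\qquad B=\Delta B_c,\qquad Q=q\Delta B_cB_c^\top.$$

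Suppose $C_k=C$, $R_k=R$, and the Kalman predictor is in steady state with covariance $P$. Then $\kappa_-=\sqrt{q/\Delta}$ is admissible in Theorem 1.

There are constants $\Delta_0,c>0$, depending only on $A_c,B_c,C,q,L$, such that for $\Delta\le\Delta_0$ the gains can be chosen with

$$\sigma\le c\|P\|^{1/2},\qquad\frac{\kappa_+}{\kappa_-}\le1+c\big(\|P\|+\Delta\|R\|\big)^{1/2}.$$

These bounds hold for every horizon.

*Proof.* The constant $c$ may change from line to line. We have $Q=\kappa_-^2BB^\top$. Polar decomposition gives matrices $O_1,O_2$ of norm at most one such that

$$G=(GG^\top)^{1/2}O_1,\qquad Q^{1/2}=\kappa_-BO_2.$$

Choose $H=\kappa_-O_2O_1$, so that $\|H\|\le\kappa_-$.

Positive semidefinite matrices satisfy $\|U^{1/2}-V^{1/2}\|\le\|U-V\|^{1/2}$ [27, Ch. X]. Together with (2), this gives

$$\|BH-G\|^2\le\|APA^\top-P\|\le c\Delta\|P\|.$$

Choose $F$ with $A_c+B_cF$ Hurwitz. A quadratic Lyapunov function shows that, for small $\Delta$,

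$$\|(A+BF)^k\|\le c_1(1-c_2\Delta)^k$$

with constants $c_1,c_2>0$. Summing the geometric series in (5) yields

$$\|\Theta_k\Theta_k^\top\|\le c\|P\|,\qquad\|z\|\le c\sqrt{\|P\|/\Delta}\,\|d\|.$$

The first inequality bounds $\sigma$. The second gives

$$\kappa_+\le\kappa_-+c\sqrt{\|P\|/\Delta}+L\|CPC^\top+R\|^{1/2}.$$

Dividing by $\kappa_-$ completes the proof. ∎

Small $P$ does not require an increasingly accurate sensor. Suppose $C=I$ and $R$ is fixed. Comparing the Kalman gain with the gain $\sqrt\Delta\,I$ gives

$$\|P\|\le(1-\sqrt\Delta/2)^2\|P\|+O(\Delta)$$

for small $\Delta$. Hence $\|P\|=O(\sqrt\Delta)$, and both error terms in Proposition 3 are $O(\Delta^{1/4})$.

**Corollary 2.** Consider a sequence of problems as in Proposition 3, with $A_c,B_c,C,q,L$ fixed, $R$ bounded, $\Delta\to0$ and $\|P\|\to0$. Suppose the nominal profiles satisfy $p(\gamma_\Delta)\to p\in(0,1)$ whenever $\gamma_\Delta\to0$. Then, for every $\mathcal E>0$, the optimal safety probability under the budget $\Delta J\le\mathcal E$ converges to

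$$\Phi\Big(\Phi^{-1}(p)+\sqrt{\mathcal E/q}\Big).$$

*Proof.* For the upper bound, apply (14) with $r=\sqrt{\mathcal E/q}$. For the lower bound, apply (13) with $r'=r\kappa_-/\max\{\kappa_-,\kappa_+\}$. Proposition 3 gives $r'\to r$ and $\sigma r'\to0$. ∎

In this limit, the hard energy budget needed to raise the safety probability from $p$ to $1-\epsilon>p$ is

$$q\big(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(p)\big)^2.$$

A half-space constraint and a field of nonconvex obstacles thus require the same budget if the nominal controller satisfies them with the same probability.

### B. Necessity of the Margin

**Proposition 4.** For no $\vartheta\in(0,1)$ does (13) remain valid in general with $p(\vartheta\sigma r)$ in place of $p(\sigma r)$. This is so even if unlimited energy is allowed.

*Proof.* Take the scalar system $A=B=C=Q=R=1$, with $T=1$, $\hat x_0=0$, zero nominal input and steady-state covariance $P$. Choose $H=G$, so that $\sigma=\sqrt P$. Let $\mathcal S=\{|x_1|\le c\}$ with $c>1$.

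Under any filter, $x_1=\hat x_1+e_1$, where $e_1\sim\mathcal N(0,\sigma^2)$ is independent of $\hat x_1$. Hence

$$P_s\le\mathbb P[|e_1|\le c]\le\Phi(c/\sigma).$$

Now take $r=(c-1)/(\vartheta\sigma)$. Then $p(\vartheta\sigma r)$ is the nominal probability $p_1>0$ of $\{|x_1|\le1\}$, which does not depend on $c$. The modified inequality would require

$$\frac c\sigma\ge\Phi^{-1}(p_1)+\frac{c-1}{\vartheta\sigma}.$$

This fails for large $c$. ∎

## V. Conclusion

For linear Gaussian systems with a Lipschitz nominal controller, we have constructed output-feedback safety filters from scalar sequential tests, for any closed set of safe trajectories. A converse holds when the process noise excites every input direction. For hard budgets, the construction can be implemented with nominal simulations alone.

At a fixed sampling period, the two bounds generally differ by a margin and an energy factor. Under the assumptions of Corollary 2, the hard-budget bounds meet and give the optimal safety probability in closed form. Hard input limits and nonlinear measurement models remain open.
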